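# EF21-Grid: Two Point Compressors with a √n Speedup and Lazy Aggregation Without Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

A three point compressor (3PC) updates a worker's gradient estimate from the old estimate, the old gradient and the new gradient (Richtárik et al., 2022). We ask whether the old gradient is needed. It appears to be: MARINA, which uses it, communicates $\sqrt n$ times less than gradient descent on $n$ workers, while the published bounds for EF21, which ignores it, give no saving on general smooth nonconvex problems. We prove that EF21 achieves the same saving, up to a logarithm, when its compressor is *deterministic rounding* and its initial estimates are random. The update rule is unchanged, the stepsize is that of gradient descent, and the workers need not be similar. Our bound also replaces the arithmetic mean of the local smoothness constants, the best dependence we know of for any method, by their $2/3$-power mean. This can save a further factor $\sqrt n$. If the losses have small random linear terms, the algorithm needs no randomness at all. Finally, for tracking fixed gradient sequences, the worst-case cost of rounding is asymptotically within a factor of two of optimal, however many points a competing mechanism uses.

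## 1 Introduction

Distributed training is often limited by what the workers must upload. A natural hope is that, as workers are added, each of them can afford to upload less.

### 1.1 Distributed training and the cost of communication

We consider the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$

where the smooth, possibly nonconvex loss $f_i$ belongs to worker $i$. The goal is a point with gradient norm at most $\varepsilon$. The cost is the number of coordinates sent from the workers to the server.

### 1.2 Gradient descent with three point compressors

Richtárik et al. (2022) study methods of the form

$$x^{t+1}=x^t-\gamma g^t,\qquad g^t=\frac1n\sum_{i=1}^n g_i^t,\qquad g_i^{t+1}=\mathcal C_{g_i^t,\nabla f_i(x^t)}\big(\nabla f_i(x^{t+1})\big).\tag{2}$$

They call $\mathcal C_{h,y}(x)$ a *three point compressor* if, for some $0<A\le1$ and $B\ge0$,

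$$\mathbb E\|\mathcal C_{h,y}(x)-x\|^2\le(1-A)\|h-y\|^2+B\|x-y\|^2\qquad\text{for all }h,y,x.\tag{3}$$

The error feedback method EF21 (Richtárik et al., 2021) uses the map $h+\mathcal C(x-h)$, which involves only two of the points. Other methods use the third point $y$. The lazy methods LAG and CLAG consult it to decide when to stay silent, and MARINA (Gorbunov et al., 2021) compresses $x-y$.

This suggests a question: *does the third point buy anything that EF21 cannot get from a well-chosen compressor?*

**Table 1.** Coordinates sent per worker, on average, in units of $\Delta/\varepsilon^2$, for $n\le d$. Constants and an initial cost of $d$ are omitted. The notation is defined in Section 5.1.

| Method | Uses $y$? | Randomness | Communication |
|---|---|---|---|
| Gradient descent (GD) | no | none | $dL_-$ |
| EF21 with Top-$K$ (Richtárik et al., 2021; 2024) | no | none | $dL_-$ for the best $K$ |
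| MARINA; DASHA (Tyurin & Richtárik, 2023) | yes | every round | $dL_+/\sqrt n$ |
| MARINA with Perm-$K$ (Szlendak et al., 2021) ⁽¹⁾ | yes | every round | $dL_-/n+dL_\pm/\sqrt n$ |
| PAGE with importance sampling (Tyurin et al., 2023) | yes | every round | $dL_{\rm AM}/\sqrt n$ |
| **EF21-Grid (new)** ⁽²⁾ | **no** | **initialization only** | $d\min\{L_+,L_{2/3}\}/\sqrt n$ |

⁽¹⁾ The constant $L_\pm\le L_+$ measures how much the workers' Hessians differ.
⁽²⁾ Up to a logarithmic factor, with high probability.

## 2 Motivation and Background

### 2.1 Error feedback and the number of workers

The usual analysis of EF21 assumes a *contractive* compressor: $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$ for some $\alpha>0$. It bounds each worker's error separately, so the rate does not improve with $n$.

Richtárik et al. (2023) point out the obstacle. Identical workers with identical initial estimates and a deterministic compressor behave like a single worker. The same example appears in the tight worst-case theory of Berg Thomsen et al. (2026). Richtárik et al. (2023) do prove a saving over GD when every feature is held by few workers. For general problems, Richtárik et al. (2024) replace the quadratic mean of the smoothness constants by their arithmetic mean, but the resulting bound still does not beat GD.

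### 2.2 Compressing gradient differences

MARINA and DASHA apply unbiased compressors, with fresh randomness, to differences of consecutive gradients. The workers' errors are then uncorrelated, and averaging divides their variance by $n$. The same principle underlies PAGE (Li et al., 2021) when it samples workers. EF-BV (Condat et al., 2022) also exploits independent randomness, but it modifies EF21 by separating the stored vector from the search direction.

### 2.3 Lazy aggregation and randomly shifted grids

Lazy aggregation (Chen et al., 2018; Sun et al., 2019) skips an upload when the stored gradient is still accurate. Chen et al. prove savings for workers with small smoothness constants. Richtárik et al. (2022) obtain nonconvex rates but do not bound how often their trigger fires.

Our ingredients are classical. Rounding gradient residuals to a grid appears in Sun et al. (2019) and Magnússon et al. (2020), and stochastic rounding in Mishchenko et al. (2022). Shifting a grid at random is subtractive dithering (Schuchman, 1964). Shifting it *once*, so that the rounded value is unbiased yet rarely changes, is the idea behind "follow the lazy leader" (Kalai & Vempala, 2005). Ding et al. (2017) use the same idea to average users' counters. Huang et al. (2012) obtain a $\sqrt n$ saving in distributed counting by random sampling.

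The guarantees for a once-shifted grid assume that the input does not depend on the shift. In (2) it does. We handle this with a covering argument in the spirit of those for dithered embeddings (Jacques & Cambareri, 2017).

## 3 Summary of Contributions

• **Two points give every 3PC guarantee.** Any constants $(A,B)$ in (3) are attained by EF21 with no larger worst-case message size (Lemma 4.2).

• **A $\sqrt n$ speedup for EF21.** With rounding and a random initialization, EF21 needs the same order of rounds as GD and matches the $L_+$ communication bound of MARINA up to a logarithm (Theorem 5.6). With shrinking grids, it converges linearly under the Polyak–Łojasiewicz (PŁ) condition (Theorem 5.10).

• **Below the arithmetic mean.** Giving each worker its own grid width replaces $L_{\rm AM}$ by $L_{2/3}$, which can be smaller by a factor of order $\sqrt n$ (Corollary 5.7).

• **Heterogeneity can replace randomness.** Small Gaussian linear terms in the losses give the same speedup to a fully deterministic algorithm (Theorem 5.11).

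• **Lower bounds.** For tracking fixed sequences, both the factor $\sqrt n$ and the $2/3$-power mean are optimal. Mechanisms that only copy gradient entries, such as LAG and EF21 with Top-$K$, gain nothing from $n$ (Theorem 6.1).

## 4 Two Point Compressors

**Definition 4.1.** A *two point compressor* is a map $(h,x)\mapsto h+\mathcal C(x-h)$, where $\mathcal C:\mathbb R^d\to\mathbb R^d$ may be randomized.

With such a map, (2) is the EF21 iteration. All proofs are in the appendix.

### 4.1 Connection with three point compressors

**Lemma 4.2.** Let $\mathcal C_{h,y}$ satisfy (3). There is $\lambda\in[0,1]$ such that $\mathcal C(v):=\mathcal C_{0,\lambda v}(v)$ is contractive and $h+\mathcal C(x-h)$ satisfies (3) with the same $A$ and $B$. If $\mathcal C_{h,y}(x)-h$ always has at most $K$ nonzero entries, then so does $\mathcal C(v)$.

Any benefit of the third point must therefore concern something that (3) does not record, such as average message size or cancellation between workers. We now obtain both with two points.

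### 4.2 Designing a communication mechanism from rounding

Let $\mathcal R_\delta(v):=\delta\lfloor v/\delta+1/2\rfloor$, applied coordinatewise.

> **Algorithm 1: EF21-Grid**
>
> **Input:** $x^0$, stepsize $\gamma$, widths $\delta_1,\dots,\delta_n>0$, number of rounds $T$.
>
> **Initialization:** each worker independently draws an offset $\theta_i$ uniformly from $[0,\delta_i)^d$ and sends $g_i^0=\theta_i+\mathcal R_{\delta_i}(\nabla f_i(x^0)-\theta_i)$.
>
> **For** $t=0,\dots,T-1$:
> 1. The server broadcasts $x^{t+1}=x^t-\frac\gamma n\sum_i g_i^t$.
> 2. Worker $i$ sets $g_i^{t+1}=g_i^t+\mathcal R_{\delta_i}\big(\nabla f_i(x^{t+1})-g_i^t\big)$.
> 3. Worker $i$ sends the integer vector $(g_i^{t+1}-g_i^t)/\delta_i$.
>
> **Return** a point chosen uniformly from $x^0,\dots,x^{T-1}$.

A *tick* is a coordinate index together with a sign. An integer vector $k$ can be sent as $\|k\|_1$ ticks, so the number of ticks bounds the number of coordinates sent.

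### 4.3 Rounding forgets the path

Define $Q_i(u):=\theta_i+\mathcal R_{\delta_i}(u-\theta_i)$.

**Lemma 4.3.**

(i) If $h\in\theta_i+\delta_i\mathbb Z^d$, then $h+\mathcal R_{\delta_i}(u-h)=Q_i(u)$. Hence $g_i^t=Q_i(\nabla f_i(x^t))$ for all $t$.

(ii) For fixed $u,u'$, the coordinates of $Q_i(u)-u$ are independent and uniform on $(-\delta_i/2,\delta_i/2]$. Moreover, $\mathbb E|Q_i(u)_j-Q_i(u')_j|=|u_j-u'_j|$ for every $j$.

Thus $g^t=G(x^t)$, and round $t$ costs $N(x^t,x^{t+1})$ ticks in total, where

$$G(x):=\frac1n\sum_{i=1}^nQ_i(\nabla f_i(x)),\qquad N(x,x'):=\sum_{i=1}^n\frac{\|Q_i(\nabla f_i(x))-Q_i(\nabla f_i(x'))\|_1}{\delta_i}.$$

### 4.4 Rounding is lazy aggregation without lag

Each coordinate stays silent until its error reaches $\delta_i/2$. A LAG-type update would then move the estimate to the current value, so that it always trails a drifting gradient. Rounding moves it twice as far, so that it leads as often as it trails.

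Drawing the offset only once is essential. Fresh stochastic rounding is also unbiased, but a constant input halfway between two grid points would then trigger a message in half of the rounds.

## 5 Theory

### 5.1 Assumptions

**Assumption 5.1.** The functions $f_i$ are differentiable, and $f(x^0)-\inf f\le\Delta$ for some $\Delta>0$.

**Assumption 5.2.** The gradient of $f$ is Lipschitz, with smallest constant $L_->0$.

**Assumption 5.3.** There are weights $w_i>0$ with $\frac1n\sum_iw_i^2=1$, and a constant $L_w>0$, such that

$$\frac1n\sum_{i=1}^n\frac{\|\nabla f_i(x)-\nabla f_i(x')\|_1}{w_i\sqrt d}\le L_w\|x-x'\|\qquad\text{for all }x,x'.$$

Either of the usual smoothness conditions implies Assumption 5.3.

**Lemma 5.4.**

(i) If $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L_+^2\|x-x'\|^2$ for all $x,x'$, then one can take $w_i=1$ and $L_w=L_+$.

(ii) If each $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$, then one can take $w_i\propto L_i^{1/3}$ and

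$$L_w=L_{2/3}:=\Big(\frac1n\sum_{i=1}^nL_i^{2/3}\Big)^{3/2}.$$

With $L_{\rm AM}:=\frac1n\sum_iL_i$, we have $L_{2/3}\le L_{\rm AM}\le\sqrt n\,L_{2/3}$. For $L_i=i^{-2}$, the ratio $L_{\rm AM}/L_{2/3}$ is of order $\sqrt n$.

### 5.2 Convergence for general nonconvex functions

Lemma 4.3(ii) cannot be applied at $x^t$, because $x^t$ depends on the offsets. However, the $nd$ offsets can influence the gradients only through the $d$ coordinates of the iterate. This lets us control all possible iterates at once.

**Lemma 5.5.** Let Assumption 5.3 hold. Fix $\sigma,R>0$ and $\beta\in(0,1)$, set $\delta_i=w_i\sigma\sqrt{n/d}$, and let

$$\Lambda\ge1+\log\Big(1+\frac{4n^{3/2}L_wR}\sigma\Big)+\frac1d\log\frac3\beta.\tag{4}$$

With probability at least $1-\beta$, all $x,x'$ within distance $R$ of $x^0$ satisfy

$$\|G(x)-\nabla f(x)\|\le3\sigma\sqrt\Lambda,\qquad N(x,x')\le\frac{3d\sqrt n\,L_w}\sigma\|x-x'\|+8d\Lambda.\tag{5}$$

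The lemma does not refer to the optimizer, so it also holds under momentum, adaptive stepsizes or line search. For gradient descent it yields our main result.

**Theorem 5.6.** Let Assumptions 5.1–5.3 hold, and fix $\varepsilon>0$ and $\beta\in(0,1)$. Run Algorithm 1 with

$$\gamma=\frac1{L_-},\qquad T=\Big\lceil\frac{3L_-\Delta}{\varepsilon^2}\Big\rceil,\qquad\delta_i=\frac{w_i\varepsilon}6\sqrt{\frac n{d\Lambda}},$$

where

$$\Lambda=2+2\log\Big(1+\frac{36n^{3/2}TL_w}{L_-}\Big)+\frac2d\log\frac3\beta.$$

With probability at least $1-\beta$, we have $\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2\le\varepsilon^2$, and the total number of ticks sent after initialization is at most

$$dT\Big(27\frac{L_w}{L_-}\sqrt{n\Lambda}+8\Lambda\Big).\tag{6}$$

**Corollary 5.7.** If also $\varepsilon^2\le L_-\Delta$, the method uses $O(L_-\Delta/\varepsilon^2)$ rounds, and the average number of coordinates sent per worker is

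$$O\bigg(d+\Big(L_w\sqrt{\frac\Lambda n}+L_-\frac\Lambda n\Big)\frac{d\Delta}{\varepsilon^2}\bigg).$$

With the better of the two choices in Lemma 5.4, this is

$$\widetilde O\Big(d+\frac d{\sqrt n}\cdot\frac{\min\{L_+,L_{2/3}\}\,\Delta}{\varepsilon^2}\Big).$$

Occasional reinitialization reduces $\Lambda$ to $O(\log 2n)$ whenever $d\ge\log(T/\beta)$.

**Corollary 5.8.** In Theorem 5.6, take instead $\Lambda=1+\log(1+4n^2)+\frac1d\log\frac{3(T+1)}\beta$. Whenever $x^{t+1}$ is farther than $R_0=\frac\varepsilon{6L_w}\sqrt{n/\Lambda}$ from the last point of initialization, reinitialize at $x^{t+1}$ with fresh offsets. Then the conclusions hold with $36$ in place of $27$, where each reinitialization is charged $nd$.

### 5.3 Convergence under the PŁ condition

**Assumption 5.9.** For some $0<\mu\le L_-$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-\inf f)$.

Halving the widths preserves both parts of Lemma 4.3, so the original offsets serve at every scale.

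**Theorem 5.10.** Let Assumptions 5.1–5.3 and 5.9 hold, and fix $\varepsilon\in(0,\Delta)$ and $\beta\in(0,1)$. Put $m=\lceil3L_-/\mu\rceil$, $S=\lceil\log_4(\Delta/\varepsilon)\rceil$ and

$$\Lambda=2+2\log\Big(1+\frac{36\cdot2^Sn^{3/2}mL_w}{L_-}\Big)+\frac2d\log\frac{3S}\beta.$$

Run Algorithm 1 with $\gamma=1/L_-$, computing $g_i^t$ for $t<Sm$ with width $2^{-\lfloor t/m\rfloor}\frac{w_i}6\sqrt{\frac{n\mu\Delta}{d\Lambda}}$. With probability at least $1-\beta$, we have $f(x^{Sm})-\inf f\le\varepsilon$, and the total number of ticks is at most

$$S\Big[nd+2dm\Big(27\frac{L_w}{L_-}\sqrt{n\Lambda}+8\Lambda\Big)\Big].$$

### 5.4 Convergence without randomness in the algorithm

Shifting a worker's grid has the same effect on its rounding error as adding a linear term to its loss. The data can therefore supply the offsets.

**Theorem 5.11.** Let $f_i(x)=\phi_i(x)+\langle b_i,x\rangle$. Suppose that the fixed functions $\phi_i$ satisfy Assumptions 5.2 and 5.3 with $w_i=1$, and that the vectors $b_i\sim\mathcal N(0,\tau^2I)$ are independent. Run Algorithm 1 with $\theta_i=0$ and the parameters of Theorem 5.6, and write $\delta$ for the common width.

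If $\tau\ge\frac\delta4\sqrt{\log(3nd)}$, then outside an event of probability at most $3\beta$, the conclusions of Theorem 5.6 hold whenever $f$ satisfies Assumption 5.1.

### 5.5 Commentary

Rounding satisfies $\|\mathcal R_\delta(v)-v\|\le\|v\|$, but it is not contractive. It becomes contractive, and so yields a 3PC, if we send $v$ exactly with probability $\alpha$. For $\alpha=\beta/(nT)$, this alters the run with probability at most $\beta$. The contraction parameter plays no role in the speedup.

The results have limits. The widths depend on the target accuracy or follow a schedule, whereas MARINA needs no such scale. We bound total communication rather than the length of each message. We also do not recover the bound of Szlendak et al. (2021) when $L_\pm\ll L_+$. The constants are not optimized, and we report no experiments.

## 6 Can More Points Do Better?

To compare mechanisms independently of the optimizer, we feed them fixed sequences. Given speeds $s_i>0$, a *stream* consists of vectors $u_i^0,\dots,u_i^{T-1}\in\mathbb R^d$ with $\|u_i^{t+1}-u_i^t\|\le s_i$ for each worker $i$.

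A *mechanism* computes $(g_i^t)_t$ from the index $i$, the entire sequence $(u_i^t)_t$, and randomness that the workers may share. It can thus use any number of past or future points. It has *error* $\eta$ and *cost* $C$ if, on every stream,

$$\frac1T\sum_{t<T}\mathbb E\Big\|\frac1n\sum_i(g_i^t-u_i^t)\Big\|^2\le\eta^2,\qquad\mathbb E\,\#\{(i,j,t):g_{ij}^{t+1}\ne g_{ij}^t\}\le C.$$

A mechanism *copies* if $g_i^0=u_i^0$ and every entry that changes is set to its current true value. With exact initialization, LAG copies, as do EF21 and CLAG with Top-$K$ or unscaled Rand-$K$.

**Theorem 6.1.** Let $\bar s=(\frac1n\sum_is_i^{2/3})^{3/2}$ and $\eta>0$.

(a) Rounding with random offsets and suitable widths has error $\eta$ and cost
$$C=\frac{Td\sqrt n\,\bar s}{\sqrt{12}\,\eta}.$$

(b) Every mechanism with error $\eta$ and cost $C$ satisfies
$$2C+nd\ge\frac{Td\sqrt n\,\bar s}{\sqrt{12\eta^2+n^{-2}\sum_is_i^2}}.$$

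(c) If all $s_i=s$, every copying mechanism with error $\eta$ and cost $C$ satisfies
$$C+nd\ge\frac{Tdn\,s}{2\eta+s}.$$

As $T\to\infty$ and $\sum_is_i^2/(n\eta)^2\to0$, rounding is therefore within a factor $2+o(1)$ of optimal. When $s$ and $\eta$ are comparable, copying costs a factor of order $\sqrt n$ more. These are lower bounds for tracking, and we do not claim them for arbitrary optimization protocols.

# APPENDIX

## A Proofs of the Basic Properties

**Proof of Lemma 4.2.** Put $a=1-A$. If $a+B=0$, then $\mathcal C_{h,y}(x)=x$ almost surely, and any $\lambda$ works. Otherwise take $\lambda=B/(a+B)$. By (3),

$$\mathbb E\|\mathcal C(v)-v\|^2\le\big(a\lambda^2+B(1-\lambda)^2\big)\|v\|^2=\frac{aB}{a+B}\|v\|^2.$$

The coefficient is at most $a<1$, so $\mathcal C$ is contractive. Now take $v=x-h$ and apply

$$\frac{aB}{a+B}\|p+q\|^2\le a\|p\|^2+B\|q\|^2$$

with $p=y-h$ and $q=x-y$. This inequality holds because the two sides differ by $\|ap-Bq\|^2/(a+B)$. The sparsity claim follows from the definition of $\mathcal C$. ∎

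**Proof of Lemma 4.3.** For $k\in\mathbb Z^d$ we have $\mathcal R_\delta(v-\delta k)=\mathcal R_\delta(v)-\delta k$. This gives the identity in (i). The formula for $g_i^t$ follows by induction, since $Q_i$ takes values in $\theta_i+\delta_i\mathbb Z^d$.

For (ii), the numbers $u_j-\theta_{ij}$ are independent and uniform modulo $\delta_i$, which gives the law of the rounding errors. In particular, $\mathbb EQ_i(u)=u$. If $u_j\ge u_j'$, then $Q_i(u)_j\ge Q_i(u')_j$, so the expected absolute difference is $u_j-u_j'$. ∎

**Proof of Lemma 5.4.** Use $\|v\|_1\le\sqrt d\|v\|$. Part (i) then follows from Cauchy–Schwarz. For (ii), put $c=\frac1n\sum_iL_i^{2/3}$ and $w_i=L_i^{1/3}/\sqrt c$. Then $\frac1n\sum_iw_i^2=1$ and $\frac1n\sum_iL_i/w_i=c^{3/2}$. ∎

## B Proofs of the Main Results

### B.1 Three Lemmas

We begin with two standard tail bounds and a descent estimate, and then prove Lemma 5.5.

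**Lemma B.1.** Let $H\ge0$.

(a) If $X\in\mathbb R^d$ has independent coordinates with $\mathbb Ee^{\lambda X_j}\le e^{\lambda^2v/2}$ for all $\lambda$, then $\mathbb P(\|X\|^2>4v(d+H))\le e^{-H}$.

(b) If $Y$ is a sum of independent indicators with $\mathbb EY\le\nu$, then $\mathbb P(Y>2\nu+H)\le e^{-H}$.

*Proof.* For an independent standard normal $Z$,

$$\mathbb Ee^{X_j^2/(4v)}=\mathbb Ee^{ZX_j/\sqrt{2v}}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$

Hence $\mathbb Ee^{\|X\|^2/(4v)}\le e^d$. Also, $\mathbb Ee^Y\le e^{(e-1)\nu}\le e^{2\nu}$. Both claims follow from Markov's inequality. ∎

**Lemma B.2.** Let Assumptions 5.1 and 5.2 hold, let $T\ge3L_-\Delta/\varepsilon^2$, and let $1\le\ell\le T$. Suppose that $x^{t+1}=x^t-g^t/L_-$ and $\|g^t-\nabla f(x^t)\|\le\varepsilon/2$ for all $t<\ell$. Then

$$\sum_{t<\ell}\|\nabla f(x^t)\|^2\le T\varepsilon^2,\qquad\sum_{t<\ell}\|x^{t+1}-x^t\|\le\frac{3T\varepsilon}{2L_-}.$$

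*Proof.* As in Li et al. (2021), smoothness and completing the square give

$$f(x^{t+1})\le f(x^t)-\frac{\|\nabla f(x^t)\|^2}{2L_-}+\frac{\|g^t-\nabla f(x^t)\|^2}{2L_-}.\tag{7}$$

Summing yields $\sum_{t<\ell}\|\nabla f(x^t)\|^2\le2L_-\Delta+T\varepsilon^2/4\le T\varepsilon^2$. By Cauchy–Schwarz, $\sum_{t<\ell}\|\nabla f(x^t)\|\le T\varepsilon$. Hence $\sum_{t<\ell}\|g^t\|\le3T\varepsilon/2$. ∎

**Proof of Lemma 5.5.**

*Notation.* Define

$$a_{ij}(x)=\frac{\partial_jf_i(x)-\theta_{ij}}{\delta_i},\qquad k_{ij}(x)=\Big\lfloor a_{ij}(x)+\frac12\Big\rfloor,\qquad e_{ij}(x)=k_{ij}(x)-a_{ij}(x).$$

Then $|e_{ij}(x)|\le1/2$ and $N(x,x')=\sum_{i,j}|k_{ij}(x)-k_{ij}(x')|$. The error $E(x):=G(x)-\nabla f(x)$ satisfies

$$E_j(x)=\frac1n\sum_i\delta_ie_{ij}(x),\qquad\text{where}\qquad\frac1{n^2}\sum_i\delta_i^2=\frac{\sigma^2}d.\tag{8}$$

With $M=d\sqrt nL_w/\sigma$, Assumption 5.3 becomes

$$\sum_{i,j}|a_{ij}(x)-a_{ij}(x')|\le M\|x-x'\|.\tag{9}$$

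Let $D(x,x')$ count the pairs $(i,j)$ with $k_{ij}(x)\ne k_{ij}(x')$. It satisfies the triangle inequality.

*Step 1: a net.* Put $r=d/(2nM)$ and $H=d(\Lambda-1)$. The ball of radius $R$ around $x^0$ has a deterministic $r$-net $\mathcal Z$ with at most $(1+2R/r)^d$ points. Since $2R/r=4n^{3/2}L_wR/\sigma$, condition (4) gives $|\mathcal Z|e^{-H}\le\beta/3$.

Call $(i,j)$ *fragile* at $z$ if $|e_{ij}(z)|\ge\frac12-\frac1{2n}$. We claim that, with probability at least $1-\beta$, the following hold for all $z,z'\in\mathcal Z$:

1. $\|E(z)\|^2\le\sigma^2\Lambda/3$.
2. At most $2d+H$ pairs are fragile at $z$.
3. $D(z,z')\le2M\|z-z'\|+2H$.

For fixed $z$, the variables $e_{ij}(z)$ are independent and uniform on $(-1/2,1/2]$. Thus

$$\mathbb Ee^{\lambda e_{ij}(z)}=\frac{\sinh(\lambda/2)}{\lambda/2}\le e^{\lambda^2/24}.$$

By (8), Lemma B.1(a) applies to $E(z)$ with $v=\sigma^2/(12d)$. So property 1 fails at $z$ with probability at most $e^{-H}$.

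Each pair is fragile independently with probability $1/n$. Lemma B.1(b) with $\nu=d$ gives the same failure bound for property 2.

For fixed $z,z'$, the event $k_{ij}(z)\ne k_{ij}(z')$ depends only on $\theta_{ij}$. By Lemma 4.3(ii), its probability is at most $|a_{ij}(z)-a_{ij}(z')|$, a quantity that does not depend on the offsets. By (9) and Lemma B.1(b), property 3 fails with probability at most $e^{-2H}$.

The total failure probability is at most $2\beta/3+(\beta/3)^2\le\beta$. We assume properties 1–3 from now on.

*Step 2: passing to a nearby point.* Let $x$ lie in the ball, and choose $z\in\mathcal Z$ with $\|x-z\|\le r$. By (9), at most $2nMr=d$ pairs have $|a_{ij}(x)-a_{ij}(z)|>1/(2n)$.

Any other pair that is not fragile at $z$ satisfies $|k_{ij}(z)-a_{ij}(x)|<1/2$, and hence $k_{ij}(x)=k_{ij}(z)$. Therefore

$$D(x,z)\le3d+H.\tag{10}$$

*Step 3: the error.* We always have $|e_{ij}(x)-e_{ij}(z)|\le1$. When $k_{ij}(x)=k_{ij}(z)$, this difference equals $|a_{ij}(x)-a_{ij}(z)|$. By (9) and (10),

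$$\sum_{i,j}\big(e_{ij}(x)-e_{ij}(z)\big)^2\le D(x,z)+Mr\le4d+H\le4d\Lambda.$$

Cauchy–Schwarz in (8) now gives $\|E(x)-E(z)\|^2\le4\sigma^2\Lambda$. Together with property 1,

$$\|E(x)\|\le(2+3^{-1/2})\sigma\sqrt\Lambda\le3\sigma\sqrt\Lambda.$$

*Step 4: the ticks.* Let $z,z'$ be net points within distance $r$ of $x,x'$. By (10) and property 3,

$$D(x,x')\le2(3d+H)+2M(\|x-x'\|+2r)+2H\le2M\|x-x'\|+8d\Lambda.$$

Here we used $4Mr\le2d$ and $d+H=d\Lambda$. Each pair counted by $D(x,x')$ contributes at most $|a_{ij}(x)-a_{ij}(x')|+1$ ticks, and the other pairs contribute none. Hence $N(x,x')\le M\|x-x'\|+D(x,x')$, which proves (5). ∎

### B.2 General Nonconvex Functions

**Proof of Theorem 5.6.** Apply Lemma 5.5 with

$$\sigma=\frac\varepsilon{6\sqrt\Lambda},\qquad R=\frac{3T\varepsilon}{2L_-}.$$

To check (4), put $c=36n^{3/2}TL_w/L_-$, so that $4n^{3/2}L_wR/\sigma=c\sqrt\Lambda$. Since $\Lambda\ge1$,

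$$\log(1+c\sqrt\Lambda)\le\log(1+c)+\Lambda/2.$$

The definition of $\Lambda$ now gives (4).

Work on the event that (5) holds. Suppose that $x^0,\dots,x^{\ell-1}$ lie in the ball of radius $R$, where $1\le\ell\le T$. By Lemma 4.3(i) and (5), their gradient errors are at most $\varepsilon/2$. Lemma B.2 then bounds the length of the path up to $x^\ell$ by $R$, so $x^\ell$ also lies in the ball.

By induction this holds up to $\ell=T$, and Lemma B.2 gives the gradient bound. Summing the second inequality of (5) along the path gives at most $3d\sqrt nL_wR/\sigma+8d\Lambda T$ ticks. Since $R/\sigma=9T\sqrt\Lambda/L_-$, this is (6). ∎

**Proof of Corollary 5.7.** We have $T\le4L_-\Delta/\varepsilon^2$. Divide (6) by $n$ and add the $d$ initial coordinates. For the second bound, use $L_-\le L_+$ and $L_-\le L_{\rm AM}\le\sqrt nL_{2/3}$. ∎

**Proof of Corollary 5.8.** Keep $\sigma$ and $R$ as above, with the new $\Lambda$. Then $4n^{3/2}L_wR_0/\sigma=4n^2$. At each initialization, condition on the past and apply Lemma 5.5 to the ball of radius $R_0$ around the current iterate, with failure probability $\beta/(T+1)$.

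There are at most $T+1$ initializations, so all these applications succeed with probability at least $1-\beta$. Every gradient error is then at most $\varepsilon/2$, and Lemma B.2 applies. The ordinary rounds cost at most (6).

Between consecutive initializations the path has length greater than $R_0$. The reinitializations therefore cost at most $ndR/R_0=9dT\sqrt{n\Lambda}\,L_w/L_-$. ∎

### B.3 PŁ Functions

**Proof of Theorem 5.10.** Stage $s\in\{0,\dots,S-1\}$ consists of the rounds $sm\le t<(s+1)m$. Put

$$\varepsilon_s=2^{-s}\sqrt{\mu\Delta},\qquad\sigma_s=\frac{\varepsilon_s}{6\sqrt\Lambda},\qquad R=\frac{3m\varepsilon_0}{L_-}.$$

The widths in stage $s$ are $\delta_{i,s}=w_i\sigma_s\sqrt{n/d}$. Let $Q_{i,s}$ and $N_s$ be the corresponding rounding maps and tick counts.

The grids $\theta_i+\delta_{i,s}\mathbb Z^d$ increase with $s$. By Lemma 4.3(i), $g_i^t=Q_{i,s}(\nabla f_i(x^t))$ throughout stage $s$. Also, $\theta_i$ is uniform modulo each $\delta_{i,s}$.

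Apply Lemma 5.5 for every $s$, with the same ball of radius $R$ around $x^0$ and failure probability $\beta/S$. Condition (4) follows as in Section B.2, because

$$\frac{4n^{3/2}L_wR}{\sigma_s}\le\frac{36\cdot2^Sn^{3/2}mL_w}{L_-}\sqrt\Lambda.$$

On the intersection of these events, we prove by induction that

$$f(x^{sm})-\inf f\le4^{-s}\Delta,\qquad\|x^{sm}-x^0\|\le(1-2^{-s})R.$$

Both hold for $s=0$. Suppose they hold at the start of stage $s$. Since $m\ge3L_-4^{-s}\Delta/\varepsilon_s^2$, we can apply Lemma B.2 one round at a time, as in Section B.2. The stage has path length at most $3m\varepsilon_s/(2L_-)=2^{-s-1}R$, so it stays in the ball and the distance bound advances.

By (7) and Assumption 5.9, each round of the stage satisfies

$$f(x^{t+1})-\inf f\le\Big(1-\frac\mu{L_-}\Big)\big(f(x^t)-\inf f\big)+\frac{\varepsilon_s^2}{8L_-}.$$

After $m$ rounds, the gap is at most $(e^{-3}+1/8)4^{-s}\Delta\le4^{-s-1}\Delta$. This completes the induction and gives a final gap of at most $\varepsilon$.

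It remains to count ticks. By (5), the sum of $N_s(x^t,x^{t+1})$ over stage $s$ is at most $dm(27\sqrt{n\Lambda}\,L_w/L_-+8\Lambda)$.

When the width is halved, one old tick equals two new ticks. Moreover, each coordinate of $Q_{i,s+1}(u)-Q_{i,s}(u)$ is a multiple of $\delta_{i,s+1}$ of absolute value at most $\frac32\delta_{i,s+1}$, so it costs at most one new tick. The switching round therefore costs at most $2N_s(x^t,x^{t+1})+nd$. Summing over the stages proves the claim. ∎

### B.4 Losses with Random Linear Terms

**Proof of Theorem 5.11.** By Lemma 4.3(i),

$$g_i^t-b_i=-b_i+\mathcal R_\delta\big(\nabla\phi_i(x^t)+b_i\big).$$

At every point, the rounding errors and tick counts are thus those of the fixed functions $\phi_i$ with offsets $-b_i$. Properties 1–3 in the proof of Lemma 5.5 depend on these offsets only modulo $\delta$.

Put $q=\exp(-2\pi^2\tau^2/\delta^2)$. The assumption on $\tau$ gives $q\le1/(3nd)$. By its Fourier series, the density of $-b_{ij}/\delta$ modulo one is

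$$1+2\sum_{k\ge1}q^{k^2}\cos(2\pi kv)\le1+\frac{2q}{1-q}\le1+\frac1{nd},\qquad v\in[0,1).$$

The joint density of all $nd$ offsets is therefore at most $(1+1/(nd))^{nd}\le e$ times the uniform density. Hence properties 1–3 fail with probability at most $e\beta\le3\beta$.

Linear terms do not change $L_-$ or $L_w$. The rest of the proof of Theorem 5.6 is deterministic, and it applies whenever Assumption 5.1 holds. ∎

## C Proof of Theorem 6.1

### C.1 The upper bound

Take $w_i=(s_i/\bar s)^{1/3}$, $\delta_i=w_i\eta\sqrt{12n/d}$ and $g_i^t=Q_i(u_i^t)$. Note that $\frac1n\sum_iw_i^2=1$ and $\frac1n\sum_is_i/w_i=\bar s$.

By Lemma 4.3(ii) and independence, the expected squared error in each round is $d\sum_i\delta_i^2/(12n^2)=\eta^2$. The expected number of ticks is at most

$$T\sum_i\frac{\sqrt d\,s_i}{\delta_i}=\frac{Td\sqrt n\,\bar s}{\sqrt{12}\,\eta}.\qquad∎$$

### C.2 Arbitrary mechanisms

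Use the random stream $u_{ij}^t=t\,\xi_{ij}s_i/\sqrt d$, where the $\xi_{ij}$ are independent uniform signs. The error and cost guarantees remain valid after averaging over the signs.

Write $z_{ij}^t=g_{ij}^t-u_{ij}^t$. Let the superscripts $+$ and $-$ denote the values obtained by setting $\xi_{ij}=\pm1$ while keeping all other signs and the shared randomness fixed.

Conditionally on the shared randomness, the errors of different workers are independent. A second moment is at least the variance, and a variance is at least the expected conditional variance given all signs but $\xi_{ij}$. Therefore

$$\mathbb E\Big(\sum_iz_{ij}^t\Big)^2\ge\frac14\sum_i\mathbb E\big(z_{ij}^{t,+}-z_{ij}^{t,-}\big)^2.\tag{11}$$

Now $z_{ij}^{t,+}-z_{ij}^{t,-}=(g_{ij}^{t,+}-g_{ij}^{t,-})-2ts_i/\sqrt d$. Let $P_{ij}$ be the number of maximal time intervals on which $g_{ij}^{t,+}-g_{ij}^{t,-}$ is constant, and put $p_{ij}=\mathbb EP_{ij}$. Each new interval requires a change of entry $(i,j)$ in one of the two runs, so

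$$\sum_{i,j}p_{ij}\le2C+nd.\tag{12}$$

On $\ell$ consecutive integers, the best constant approximation to a line of slope $c$ has total squared error $c^2(\ell^3-\ell)/12$. If $P$ intervals have total length $T$, the cubes of their lengths sum to at least $T^3/P^2$. Combining these facts with (11) and Jensen's inequality gives

$$\eta^2\ge\frac1{12n^2d}\sum_{i,j}s_i^2\Big(\frac{T^2}{p_{ij}^2}-1\Big).$$

By Hölder's inequality and (12),

$$\sum_{i,j}\frac{s_i^2}{p_{ij}^2}\ge\frac{\big(\sum_{i,j}s_i^{2/3}\big)^3}{\big(\sum_{i,j}p_{ij}\big)^2}\ge\frac{(nd)^3\bar s^2}{(2C+nd)^2}.$$

Thus $12\eta^2+n^{-2}\sum_is_i^2\ge T^2nd^2\bar s^2/(2C+nd)^2$, which is (b). ∎

### C.3 Mechanisms that copy

Use the stream $u_{ij}^t=ts/\sqrt d$. Let $a_{ij}^t\ge0$ be the time since entry $(i,j)$ last changed or was initialized. Because the mechanism copies, $u_{ij}^t-g_{ij}^t=a_{ij}^ts/\sqrt d$.

Let $\bar a$ be the average of all $ndT$ ages. Jensen's inequality gives $\eta\ge s\,\mathbb E\bar a$.

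Let $P$ be the total number of maximal intervals on which the entries are constant, so that $\mathbb EP\le C+nd$. An interval of length $\ell$ contributes $\ell(\ell-1)/2$ to the sum of ages. By Cauchy–Schwarz, $\bar a\ge\frac12(ndT/P-1)$. Applying Jensen's inequality once more,

$$\eta\ge\frac s2\Big(\frac{ndT}{C+nd}-1\Big),$$

which is (c). ∎
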